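# Locating Errors in Read-Once Formulas by Interpolation

Claude

*Autonomous unpublished manuscript*

Suppose an adversary negates some gates and inputs of a known read-once formula on $n$ variables, and only the output can be observed. Can we find the faults? Kannan and Tian showed that we can, provided that the gates are *identifiable* and that we have an oracle which completes certain partial inputs so as to produce either output. For gates of arity at most $r^*$, they use $O(n2^{r^*})$ probes and $O(nr^*2^{r^*})$ oracle calls. We give a simpler proof under the same hypotheses, with at most $n2^{r^*}$ probes and oracle calls in total. We write each gate as a polynomial over $\mathrm{GF}(2)$ and find its coefficients in order of degree, at one query per coefficient. One pass down the tree then reveals the value of every node on the all-zero input, and these values determine the faults. For identifiable gates, we also recover their two positive results that need no oracle: diagnosis of balanced implementations and equality testing.

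Additional Key Words and Phrases: Fault diagnosis, read-once formulas, query learning, interpolation

## 1 INTRODUCTION

The study of formulas whose gates may complement their outputs goes back to von Neumann [8], who asked how to compute reliably in spite of such faults. Kannan and Tian [6] asked how to locate them. In their model, we know a read-once formula $f$ on $n$ variables, the *blueprint*. An adversary negates some of its gates and inputs to obtain the *implementation* $\hat f$. We may *probe* $\hat f$, which means choosing an input and observing the output.

Probes alone can be very inefficient, since one of the two outputs may be rare. The main diagnosis theorem of Reference [6] says that finding rare outputs is the only obstacle. It assumes a *$\{0,1\}$-oracle*, which completes certain partial inputs so as to produce each output. It also assumes that each gate is *identifiable*, meaning that different ways of negating its inputs and output give different truth tables. The conclusion is that all faults can be found with $O(n2^{r^*})$ probes and $O(nr^*2^{r^*})$ oracle calls, where $r^*$ is the largest arity.

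In this article, we give a simpler proof of that theorem. For identifiable gates, we show the following.

- With a $\{0,1\}$-oracle, all faults can be located at a cost of $2^r$ queries per gate of arity $r$, plus one probe. A query is either a probe or an oracle call.
- Without the oracle, if each gate of the implementation takes each value with probability at least $1/p$ on a uniformly random input, then $O(n(p+1)^{r^*}\log(2n/\varepsilon))$ probes locate all faults with probability at least $1-\varepsilon$.
- With neither assumption, $n2^{r^*}$ probes decide whether there is any fault.

The original proof [6, Theorem 3.8] interleaves a top-down phase and a bottom-up phase, each with its own invariant. To enter a child of a gate, it tries the settings of the children already diagnosed and calls the oracle on the rest. The oracle's two answers may differ under several children, so it then walks between them on the hypercube to find a child that affects the output. Once every child's subtree has been diagnosed, it makes a separate round of probes to obtain the gate's truth table.

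Two observations remove most of these steps. First, if we follow the monomials of the gate in order of degree, then each query concerns, up to a known constant, either the zero function or a single product. An input that makes a product equal to 1 makes every factor equal to 1, so no walk is needed. The same queries supply the truth table, before any subtree has been examined, so no bottom-up phase is needed. Second, it is enough to learn the value of every node on one fixed input. We therefore never have to track the faults between a gate and the root.

Several ingredients are not new. From Reference [6] we keep the model, the use of identifiability to decode a truth table, and the idea of fixing some children while leaving the others to the oracle. Making a node visible at the output is the familiar path sensitization of circuit testing [5], and it is related to the justifying assignments of Bshouty et al. [2]. Finding the coefficients of a polynomial over $\mathrm{GF}(2)$ in order of degree is classical; see Roth and Benedek [7] for interpolation in the sparse case. Our contribution is to run this interpolation when the variables of the polynomial are outputs of unknown subformulas, which we learn to control as we go.

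When the tree is unknown, read-once formulas of bounded arity can be learned with membership and equivalence queries [1, 2]. They can also be learned with membership queries and queries that ask whether a restriction is constant [3, 4]. For general gates these algorithms use $O(n^{r^*+2})$ queries, so they do not give the linear bound considered here. Our proofs do not rely on any of the cited results.

## 2 PRELIMINARIES

A read-once formula is a rooted tree whose leaves are distinct variables and whose internal nodes are gates. A gate $v$ has $r_v\ge 1$ children and is labeled by a function $g_v:\{0,1\}^{r_v}\to\{0,1\}$. An implementation is specified by an unknown fault bit $e_v$ at every node, including the leaves. A leaf $v$ labeled by the variable $x$ computes $\hat f_v=x\oplus e_v$. A gate $v$ with children $u_1,\dots,u_r$ computes

$$\hat f_v=g_v(\hat f_{u_1},\dots,\hat f_{u_r})\oplus e_v. \tag{1}$$

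The root computes $\hat f$. To *diagnose* $\hat f$ is to find every $e_v$.

Throughout, the blueprint $f$ has $n$ variables, and its gates are identifiable and have arity at most $r^*$. Identifiability and the oracle are defined formally in Section 3. Our main result is the following form of Theorems 2.3 and 3.8 of Reference [6].

**Theorem 2.1.** *For a blueprint with identifiable gates, any implementation can be diagnosed deterministically, given its $\{0,1\}$-oracle, with at most $n2^{r^*}$ probes and oracle calls in total.*

The *balance* of a node $v$ is the smaller of $\Pr[\hat f_v=0]$ and $\Pr[\hat f_v=1]$ on a uniformly random input. When the balance is not too small, sampling can replace the oracle, as in Lemma 3.10 of Reference [6].

**Theorem 2.2.** *For a blueprint with identifiable gates, an implementation whose gates have balance at least $1/p$, with $p$ known, can be diagnosed with probability at least $1-\varepsilon$ using $O(n(p+1)^{r^*}\log(2n/\varepsilon))$ probes.*

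Finally, we recover the equality test of Reference [6, Theorem 3.5].

**Theorem 2.3.** *For a blueprint with identifiable gates, at most $n2^{r^*}$ non-adaptive probes decide whether an implementation has any fault.*

We prove these three theorems in Sections 3.1, 3.2, and 3.3, respectively.

## 3 DIAGNOSIS OF ERRORS AND TESTING EQUALITY

The first two definitions are those of Reference [6], in our notation.

*Definition 3.1.* A gate $g$ of arity $r$ is *identifiable* if the $2^{r+1}$ functions $z\mapsto g(z\oplus a)\oplus b$, for $a\in\{0,1\}^r$ and $b\in\{0,1\}$, are distinct.

For example, AND and OR gates of arity at least 2 are identifiable. Negating inputs or the output preserves identifiability, so NOT gates in a blueprint are absorbed into adjacent gates.

We note three consequences of the definition. First, an identifiable gate depends on every input, since otherwise negating that input would change nothing. Second, it has arity at least 2, since negating the input of a nonconstant unary gate is the same as negating its output. Thus $f$ has at most $n-1$ gates and fewer than $2n$ nodes. Third, every $\hat f_v$ is nonconstant. This follows by induction from the leaves, since nonconstant children on disjoint variables take every combination of values.

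*Definition 3.2.* A *$\{0,1\}$-oracle* for $\hat f$ receives a gate, a subset $C$ of its children, and an assignment to exactly the variables that are not under $C$. For each $t\in\{0,1\}$, it returns a completion on which $\hat f=t$, or reports that there is none.

A *query* asks for such a completion for one value of $t$. It costs one oracle call if $C$ is nonempty, and one probe if $C$ is empty.

*Definition 3.3.* An assignment to the variables not under a node $v$ *exposes* $v$ if it restricts $\hat f$ to either $\hat f_v$ or $\hat f_v\oplus 1$. We need not know which.

### 3.1 Exact Diagnosis with the Oracle

Let $a_v=\hat f_v(\vec 0)$ be the value of node $v$ on the all-zero input. The following lemma finds these values one gate at a time.

**Lemma 3.4.** *Given an assignment that exposes an identifiable gate $v$ of arity $r$, we can find, with $2^r$ queries, the value $a_u$ and an exposing assignment for every child $u$ of $v$.*

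*Proof.* Fix the given assignment. Let $u_1,\dots,u_r$ be the children of $v$, let $\vec x_i$ be the block of variables under $u_i$, and let $a=(a_{u_1},\dots,a_{u_r})$. Put $w_i(\vec x_i)=\hat f_{u_i}(\vec x_i)\oplus a_{u_i}$, so that $w_i$ is nonconstant and $w_i(\vec 0)=0$. The output of $\hat f$ is then $G(w_1,\dots,w_r)$, where $G(z)=g_v(z\oplus a)\oplus b$ for some bit $b$. Like any Boolean function, $G$ has a unique expansion

$$G(z)=\bigoplus_{S\subseteq\{1,\dots,r\}}c_S\prod_{i\in S}z_i,\qquad c_S\in\{0,1\}.$$

We find the coefficients in order of increasing $|S|$. Whenever we find that $c_S=1$, we will also hold, for every $i\in S$, a setting $\vec y_i$ with $w_i(\vec y_i)=1$.

On reaching $S$, let $C$ consist of those $i\in S$ for which we do not yet hold $\vec y_i$. Set $\vec x_i=\vec 0$ for $i\notin S$, set $\vec x_i=\vec y_i$ for $i\in S\setminus C$, and leave the blocks in $C$ free. Every monomial indexed by a set $T\not\subseteq S$ now vanishes. Every monomial with $T\subsetneq S$ and $c_T=1$ equals 1, since we already hold $\vec y_i$ for all $i\in T$. The output is therefore

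$$d\oplus c_S\prod_{i\in C}w_i(\vec x_i),\qquad\text{where } d=\bigoplus_{T\subsetneq S}c_T \text{ is known.} \tag{2}$$

Query for a completion with output $d\oplus 1$. The $w_i$ are nonconstant and have disjoint variables, so one exists if and only if $c_S=1$. In that case, the completion makes every factor in (2) equal to 1, and so it supplies all the missing $\vec y_i$.

After $2^r$ queries we know $G$, which determines $a$ by identifiability. Since $G$ depends on every input, each index lies in some $S$ with $c_S=1$, so we hold every $\vec y_j$. To expose $u_i$, choose a point $z$ at which flipping $z_i$ changes $G$. Extend the given assignment by setting each block $j\ne i$ to $\vec 0$ if $z_j=0$ and to $\vec y_j$ if $z_j=1$. The output is then $w_i$ or its complement, as required. □

**Theorem 3.5 (Restatement of Theorem 2.1).** *For a blueprint with identifiable gates, any implementation can be diagnosed deterministically, given its $\{0,1\}$-oracle, with at most $1+\sum_v 2^{r_v}\le n2^{r^*}$ queries, where the sum is over the gates.*

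*Proof.* The empty assignment exposes the root, and a probe at $\vec 0$ gives the root's value. Applying Lemma 3.4 to each gate, from the root down, gives $a_v$ for every other node. Now evaluate the implementation at $\vec 0$. A leaf has $e_v=a_v$, and by (1), a gate with children $u_1,\dots,u_r$ has

$$e_v=a_v\oplus g_v(a_{u_1},\dots,a_{u_r}). \qquad\square$$

The running time is polynomial in $n$ and $2^{r^*}$, since we can recover $a$ from $G$ by trying all pairs $(a,b)$.

For an example, let $v$ be a binary AND gate with $a=(1,0)$, so that $G(z)=b\oplus z_2\oplus z_1z_2$. The query for $\emptyset$ finds $b$. The query for $\{1\}$ finds no completion, because the second child is 0 and masks the first. The query for $\{2\}$ returns $\vec y_2$. The query for $\{1,2\}$ uses $\vec y_2$ to unmask the first child, and returns $\vec y_1$.

### 3.2 Diagnosis of Balanced Implementations

Equation (2) also tells us how likely a random completion is to answer a query.

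**Theorem 3.6 (Restatement of Theorem 2.2).** *Let the blueprint have identifiable gates, and suppose every gate of the implementation has balance at least $1/p$, for a known $p\ge2$. For $0<\varepsilon<1$, the implementation can be diagnosed with probability at least $1-\varepsilon$ using $O(n(p+1)^{r^*}\log(2n/\varepsilon))$ probes.*

*Proof.* Let $L=\ln(2n/\varepsilon)$. Run the algorithm of Theorem 3.5, but answer the query for $S$ by probing $\lceil p^{|S|}L\rceil$ independent, uniformly random completions. Return one with the desired output if there is one, and otherwise report that none exists. If a wrong answer leaves the algorithm unable to continue, halt. Since $\sum_S p^{|S|}=(p+1)^r$, a gate of arity $r$ costs $O((p+1)^rL)$ probes.

Suppose all answers so far have been correct. The next one can be wrong only if $c_S=1$ and $C\neq\emptyset$. Each $w_i$ equals 1 with probability at least $1/p$; this includes leaves, whose balance is $1/2$. By (2), each sample succeeds with probability at least $p^{-|S|}$, so all of them fail with probability at most $\exp(-L)=\varepsilon/(2n)$.

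Each correctly answered query of this kind supplies $\vec y_i$ for a new non-root node. Hence fewer than $2n$ such queries occur up to and including the first wrong answer, and a union bound completes the proof. □

### 3.3 Testing Equality of the Implementation

To test equality, we can take the settings $\vec y_i$ from the blueprint. The argument is that of Reference [6], and we include it for completeness.

**Theorem 3.7 (Restatement of Theorem 2.3).** *For a blueprint with identifiable gates, at most $1+\sum_v2^{r_v}$ non-adaptive probes decide whether an implementation has any fault.*

*Proof.* Working in the blueprint, choose for each non-root node a setting of its variables that changes its value from the one at $\vec 0$. Use these as the $\vec y_i$ to build exposing assignments from the root down, as in the last paragraph of the proof of Lemma 3.4. Probe $\hat f$ at $\vec 0$. For each gate, also probe the $2^r$ extensions of its exposing assignment in which each $\vec x_i$ is $\vec 0$ or $\vec y_i$. Accept if every answer agrees with $f$.

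A fault-free implementation is accepted. Conversely, suppose we accept, and consider a gate whose assignment exposes it in both formulas, as is the case at the root. Its $2^r$ answers form the truth table of the blueprint's $G$, which depends on every input. Hence each $\vec y_i$ changes the value of its child in the implementation too, and the answers also form the truth table of the implementation's $G$.

The two formulas thus have the same $G$ at this gate. By identifiability, they have the same $a$. The assignments for the children were built from $G$ and the $\vec y_i$, so they expose the children in both formulas. By induction, together with the probe at $\vec 0$, every node has the same value at $\vec 0$ in both formulas. As in Theorem 3.5, these values determine the fault bits, which are therefore all 0. □

## 4 CONCLUSIONS AND OPEN PROBLEMS

For identifiable gates, diagnosis with a $\{0,1\}$-oracle reduces to one interpolation per gate, and it meets the same query bound as the equality test. We have not revisited the lower bounds or the PAC-learning result of Reference [6].

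Two questions remain natural. The first is to determine the optimal number of queries for a given gate, since our interpolation visits all $2^r$ monomials whatever the gate may be. The second, raised in Reference [6], is to allow variables to be read more than once. Our argument needs the blocks under a gate to be disjoint, both to fix some children while leaving others free and to make the product in (2) equal to 1.
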